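# Exact Limits of Transfer Learning via High-dimensional Mean-field Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine what a one-hidden-layer network, pretrained by KL-regularized risk minimization in the mean-field regime, transfers to a new task. The inputs are Gaussian in dimension $d$, both tasks depend on the same $k$ directions, and there are $n_s\gg d$ source samples. For an open and dense set of source tasks, the pretrained neurons form finitely many clusters. Fine-tuning the output layer on $d^{\ell}\ll n_t\ll d^{\ell+1}$ target samples then learns exactly the projection of the target onto the derivatives of order at most $\ell$ of the cluster features. In particular, no polynomial sample size suffices to learn a single neuron, although $n_t\gg d$ suffices without pretraining. We also prove that for $n_t\ll d$, $\alpha$-ERM asymptotically ignores the signs of the target labels, except through its intercept. In contrast, redrawing the hidden weights from a Gaussian with the pretrained second moment makes fine-tuning consistent for every target on the learned directions, however slowly $n_t$ grows.

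## 1 Introduction

Transfer learning is used when a target task has little data and a related source task has plenty. The usual explanation of its success is that pretraining finds the relevant directions of the input. Only a low-dimensional problem should then remain, and its cost should not depend on the ambient dimension.

Aminian, Szpruch and Cohen (2024) formulated two transfer algorithms, $\alpha$-ERM and fine-tuning, as KL-regularized problems over measures on neurons, and bounded their generalization error and excess risk. Their excess risk bounds contain a distance between the two data distributions, which does not decrease with more data. Even when this distance is zero, their rate for fine-tuning is no better than their rate without source data. These bounds therefore leave open which targets benefit from pretraining, and by how much.

We answer this question for Gaussian multi-index tasks, and find that the usual explanation fails. Pretraining does find the relevant directions, but within them it places the neurons in finitely many clusters of width $d^{-1/2}$. An output layer needs squared norm of order $d^{\ell}$ to extract an $\ell$-th derivative from such a cluster. It needs only squared norm of order $n_t$ to memorize the target sample. The learning curve is decided by comparing these two costs.

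Our contributions are the following.

- Our main result (Theorem 2) gives the exact limiting risk of optimally regularized fine-tuning between any two consecutive powers of $d$. Both layers are pretrained to the global optimum on a finite sample, and we require only $n_s/d\to\infty$.
- The result holds for an open and dense set of source tasks (Proposition 1). The resulting barrier at polynomial sample sizes holds for every single-index source, and it can persist when the source task is learned consistently (Theorem 3).
- With $n_t\ll d$, changing the signs of the target labels changes the $\alpha$-ERM predictor asymptotically by at most a constant, whatever the weight $\alpha$ (Theorem 1).
- A resampling step that uses no data removes the barrier (Theorem 4).

## 2 Preliminaries

**Notation:** All limits are taken as $d\to\infty$. We write $a\ll b$ for $a/b\to0$, and "w.h.p." for "with probability tending to one". Constants $c,C>0$ may change between lines and never depend on $d$, $n_s$ or $n_t$. The symbols $\|\cdot\|$, $\langle\cdot,\cdot\rangle$ and $\mathrm{Var}$ refer to $L^2$ of the standard Gaussian measure, and $G$ is a standard normal variable. We write $\mathbb B$ for the open unit ball of $\mathbb R^k$ and $\omega$ for the uniform law on $\mathbb S^{d-1}$.

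### 2.1 Problem formulation

We observe independent i.i.d. samples of sizes $n_s$ and $n_t$ from the source and target tasks. Their empirical measures are $\nu^s_{n_s}$ and $\nu^t_{n_t}$.

**Assumption 1 (Tasks).** In both tasks $X\sim N(0,I_d)$ and $|Y|\le B$. The regression functions are $g^s(UX)$ and $g^t(UX)$, where $U\in\mathbb R^{k\times d}$ is unknown and has orthonormal rows. The numbers $k,B$ and the links $g^s,g^t$ do not depend on $d$.

We identify a function $q$ on $\mathbb R^k$ with $x\mapsto q(Ux)$.

**Assumption 2 (Activation).** The function $\varphi$ is smooth and increasing, has limits $\pm1$ at $\pm\infty$, and has bounded derivatives of every order. Moreover:

1. $\varphi_j:=\mathbb E\varphi^{(j)}(G)\ne0$ for every $j\ge0$;
2. for each $L\ge1$ there is $C$ such that $|\varphi^{(L)}(t)|\ge e^{-C|t|}$ whenever $|t|\ge C$.

For example, $\varphi(t)=\tanh(t+b)$ qualifies for all but countably many $b$, since each $\varphi_j$ is a nonzero analytic function of $b$.

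**Network and risks:** A law $m$ of neurons $(a,w)\in\mathbb R\times\mathbb S^{d-1}$ defines
$$f_m(x)=\int a\,\varphi(w\cdot x)\,dm,\qquad \mathrm R(m,\nu)=\frac12\int(f_m(x)-y)^2\,d\nu .$$
The prior is $\gamma=N(0,1/d)\otimes\omega$, so every parameter has variance $1/d$. We measure the target excess risk by $\mathcal E(f)=\|f-g^t\|^2$.

**$\alpha$-ERM:** For $\alpha\in[0,1]$ and $\lambda>0$, minimize
$$\alpha\,\mathrm R(m,\nu^t_{n_t})+(1-\alpha)\,\mathrm R(m,\nu^s_{n_s})+\lambda\,\mathrm{KL}(m\|\gamma).\tag{1}$$

**Fine-tuning:** First pretrain both layers:
$$m^s=\arg\min_m\ \mathrm R(m,\nu^s_{n_s})+\frac{\tau}{d}\,\mathrm{KL}(m\|\gamma).\tag{2}$$
The scale $1/d$ is the one at which risk and entropy compete, because aligning the neurons with $U$ costs entropy of order $d$. Unless stated otherwise, $\tau>0$ is an arbitrary fixed number.

Next freeze the law $\rho$ of $w$ under $m^s$. Choose a new conditional law of $a$ given $w$ by minimizing the target empirical risk plus $\lambda$ times the average KL divergence from $N(0,1)$. The optimal conditional law is $N(\hat A_\lambda(w),1)$, where
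$$\hat A_\lambda=\arg\min_{A\in L^2(\rho)}\int(f_A(x)-y)^2d\nu^t_{n_t}+\lambda\|A\|^2_{L^2(\rho)},\qquad f_A(x)=\int A(w)\varphi(w\cdot x)\,d\rho.\tag{3}$$
We write $\hat f_\lambda=f_{\hat A_\lambda}$. The product measures of Aminian et al. (2024) correspond to constant $A$. We allow one output weight per neuron, as in their network diagram.

### 2.2 Related works

**Frozen features:** Ghorbani et al. (2021) proved that rotation-invariant kernels learn exactly the polynomials of degree $\ell$ when the sample size lies between $d^{\ell+\delta}$ and $d^{\ell+1-\delta}$. Mei et al. (2022) extended this to kernels satisfying hypercontractivity and spectral conditions. For features trained by one gradient step, precise risks are known in the proportional regime (Ba et al., 2022; Dandi et al., 2024). Damian et al. (2022) obtained dimension-free transfer after one gradient step and a redrawing of the biases.

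**Mean-field networks:** Minimizers such as (2) are the long-time limits of mean-field Langevin dynamics (Hu et al., 2021). They learn multi-index models from nearly linearly many samples (Mousavi-Hosseini et al., 2024), and their kernels align with the training task (Takakura and Suzuki, 2024). Shang et al. (2026) proved that their neurons concentrate near the hidden indices at low temperature. Clustered weight distributions also appear in the physics analysis of Rubin et al. (2024). These results concern the task on which the network was trained.

**Transfer with learned features:** Tahir et al. (2024) and Lauditi et al. (2025) showed that feature collapse limits the transfer of frozen features in linear networks. Boursier and Flammarion (2026) showed that two-timescale fine-tuning from an idealized pretrained ReLU network learns one new neuron from $O(d)$ samples.

## 3 Pretraining via a Variational Problem in Dimension $k$

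This section describes $\rho$ through a problem that does not involve $d$. Proofs are in Appendix B.

Write $w=U^\top u+\sqrt{1-|u|^2}\,\eta$, where $u=Uw$ and $\eta$ is a unit vector in $\ker U$. Define
$$\psi_u(z)=\mathbb E\,\varphi\big(u\cdot z+\sqrt{1-|u|^2}\,G\big),\qquad F_q(u)=\langle q,\psi_u\rangle,\qquad I(u)=-\tfrac12\log(1-|u|^2).$$
Thus $\psi_{Uw}(z)=\mathbb E[\varphi(w\cdot X)\mid UX=z]$. For a probability measure $\pi$ on $\mathbb R\times\mathbb B$, let
$$f_\pi=\int a\,\psi_u\,d\pi,\qquad \mathcal L(\pi)=\frac12\|f_\pi-g^s\|^2+\tau\int\Big(\frac{a^2}{2}+I(u)\Big)d\pi .$$

**Lemma 1.** The functional $\mathcal L$ has a unique minimizer $\pi_\tau$. Let $\mu$ be its $u$-marginal, and put
$$f_\tau=f_{\pi_\tau},\qquad p=\frac{g^s-f_\tau}{\tau},\qquad V=I-\frac12F_p^2,\qquad v=\min V,\qquad \mathcal S=\{V=v\}.$$
Then $v\le0$, the set $\mathcal S$ is compact, and $\pi_\tau$ is concentrated on $\{(F_p(u),u):u\in\mathcal S\}$. The functions $p$ and $f_\tau$ depend continuously on $g^s$ in $L^2$, and $f_\tau\to g^s$ as $\tau\to0$.

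The next condition is modelled on the nondegenerate certificates of Duval and Peyré (2015).

**Definition 1.** The source link is *regular* if $\mathcal S=\{u_1,\dots,u_N\}$ is finite, $\mu(\{u_j\})>0$, and $\nabla^2V(u_j)\succ0$ for all $j$.

**Proposition 1.** For every $\tau>0$, the regular links form an open and dense subset of $L^\infty$.

**Remark 1.** Adding coordinates $u'$ on which $g^s$ does not depend preserves regularity. Indeed, the old solution remains optimal and $V(u,u')\ge V(u)+|u'|^2/2$. Our setting therefore includes targets that depend on directions absent from the source.

**Proposition 2.** Let $\tau$ be fixed or depend on $d$. Suppose that $\tau$ and $\|p\|$ stay bounded and that
$$\delta:=\tau^{-2}\big[(d/n_s)^{1/8}+d^{-1/8}\big]\to0 .$$
Then the following hold.

(a) $\|f_{m^s}-f_\tau\|=O_P(\delta)$.

(b) We have $d\rho/d\omega\propto e^{d\Psi}$, where w.h.p. the gradient and Hessian of $\Psi:\mathbb R^d\to\mathbb R$ have norm at most $C$ on the sphere. With respect to $du\,d\eta$, the density of $\rho$ is proportional to
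$$\exp\{-d\,V(u)+d\,D(w)+(k+2)I(u)\},\tag{4}$$
where $|D|$, $|\nabla D|$ and $\|\nabla^2D\|_{\rm op}$ are $O_P(\delta)$ uniformly on the sphere.

(c) $\rho(V(u)\ge v+t)\le\exp\{-dt/2+O_P(d\delta)\}$, uniformly in $t>0$.

(d) $\iint|\eta\cdot\eta'|\,d\rho\,d\rho\to0$ in probability.

(e) For fixed $\tau$, the law of $u$ under $\rho$ converges weakly to $\mu$ in probability.

## 4 KL-regularized Transfer Learning

We now turn to the two transfer algorithms. Proofs are in Appendix C.

### 4.1 $\alpha$-ERM

**Theorem 1 ($\alpha$-ERM).** Let $n_t\ll d\ll n_s$. Let $(\alpha,\lambda)$ be any deterministic sequence for which $d\lambda/(1-\alpha)\in(0,\infty]$ is bounded away from zero. For $\sigma\in\{-1,1\}^{n_t}$, let $f^\sigma$ be the predictor given by (1) with target labels $\sigma_iy_i$. Then
$$\max_{\sigma,\sigma'}\ \mathrm{Var}\big(f^\sigma-f^{\sigma'}\big)\to0\quad\text{in probability.}$$
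In particular, the average of the excess risks on the target task and on its negative is at least $\mathrm{Var}(g^t)-o_P(1)$.

**Remark 2.** With binary labels, replacing the target labels by coin flips asymptotically changes only the intercept. The theorem includes training on the target alone, that is, $\alpha=1$ with any $\lambda>0$.

The scale $n_t\asymp d$ is sharp. If $n_t\gg d$, take $\alpha=1$ and let $d\lambda\to0$ slowly. Lemma 1 and Proposition 2(a), applied to the target task, show that the excess risk tends to zero.

### 4.2 Fine-tuning

For a finite set $\Lambda\subset\mathbb B$, define
$$\mathcal J_\ell(\Lambda)=\mathrm{span}\{\partial_u^\beta\psi_u:\ u\in\Lambda,\ |\beta|\le\ell\}.$$
This space has dimension $|\Lambda|\binom{k+\ell}{k}$. We write $\mathcal J_\ell=\mathcal J_\ell(\mathcal S)$, and $\Pi_\ell$ for the orthogonal projection onto it.

**Theorem 2 (Learning curve of fine-tuning).** Let $g^s$ be regular and $n_s\gg d$. Suppose that $d^\ell\ll n_t\ll d^{\ell+1}$ for an integer $\ell\ge0$. Then, for every target link,
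$$\inf_{\lambda>0}\ \mathcal E(\hat f_\lambda)\ \longrightarrow\ \|g^t-\Pi_\ell g^t\|^2\quad\text{in probability.}$$
Every deterministic sequence with $d^\ell\ll1/\lambda\ll n_t$ attains this limit and satisfies $\|\hat f_\lambda-\Pi_\ell g^t\|\to0$ in probability.

**Remark 3.** A constant source link is regular with $\mathcal S=\{0\}$, and $\mathcal J_\ell(\{0\})$ consists of the polynomials of degree at most $\ell$. For multi-index targets, the polynomial barrier of Ghorbani et al. (2021) thus corresponds to the case in which pretraining learns nothing.

**Remark 4.** The lower bound applies to any output layer whose norm is at most that of the minimum-norm interpolant. This includes the interpolant itself and gradient flow from zero with any stopping time.

**Corollary 1 (Positive and negative transfer).** Let $g^s$ be regular and $n_s\gg d$.

(i) If $g^t\in\mathcal J_0$, fine-tuning with suitable $\lambda$ is consistent whenever $n_t\to\infty$. If $g^t\notin\mathcal J_0$, it is inconsistent whenever $n_t\ll d$.

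(ii) If $g^t(z)=\varphi(e\cdot z)$ with $|e|=1$, then for every $\kappa$ there is $c>0$ such that $\inf_\lambda\mathcal E(\hat f_\lambda)\ge c$ w.h.p. whenever $n_t\le d^\kappa$.

The next theorem shows that the barrier is not caused by the regularity condition or by underfitting the source.

**Theorem 3 (Single-index sources).** Let $k=1$, $n_s\ge d^{1+\varepsilon}$ and $n_t\le d^\kappa$, where $\varepsilon\in(0,1]$ and $\kappa>0$.

(i) For every source link and every fixed $\tau$, the set $\mathcal S$ is finite, and there is $\ell$ such that every target satisfies
$$\inf_{\lambda>0}\mathcal E(\hat f_\lambda)\ge\mathrm{dist}^2\big(g^t,\mathcal J_\ell(\mathcal S)\big)-o_P(1).$$

(ii) Let $g^s$ be a finite linear combination of functions $\psi_u$ with $|u|<1$, and let $d^{-\varepsilon/32}\le\tau_d\le1$. The same bound holds with $\mathcal S$ replaced by deterministic sets $\Lambda_d$ of bounded cardinality, and with $\ell$ independent of $d$. If $\tau_d\to0$, then also $\|f_{m^s}-g^s\|\to0$ in probability.

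### 4.3 Discussion

Table 1 collects the results, including that of Section 5. For $n_t\ll d$, fine-tuning adapts to the target within a space of dimension $N$, whereas $\alpha$-ERM cannot even respond to a change of sign. For $n_t\gg d$ the ranking is reversed.

**Table 1.** Limiting excess risk with suitable tuning, for a regular source whose set $\mathcal S$ spans $\mathbb R^k$.

| | $1\ll n_t\ll d$ | $d^\ell\ll n_t\ll d^{\ell+1}$, $\ell\ge1$ |
|---|---|---|
| $\alpha$-ERM, including supervised learning | at least $\mathrm{Var}(g^t)$ on average over $\pm g^t$ (in the range of Theorem 1) | $0$ |
| Fine-tuning | $\mathrm{dist}^2(g^t,\mathcal J_0)$ | $\mathrm{dist}^2(g^t,\mathcal J_\ell)$ |
| Fine-tuning after resampling | $0$ | $0$ |

**Comparison to previous works:** The distance between data distributions used by Aminian et al. (2024) does not govern fine-tuning. A small negative multiple of $f_\tau$ transfers perfectly, although it can be far from the source. The relevant quantity is the distance from $g^t$ to $\mathcal J_\ell$.

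To our knowledge, Theorem 2 is the first exact learning curve across all polynomial scales for the features of a fully trained nonlinear network. The kernel here depends on the source sample and has no rotational symmetry. Lemmas 6 and 7 replace the usual expansion in spherical harmonics, and they use only two derivatives of the log-density of $\rho$.

## 5 Application

Theorem 2 suggests keeping the directions found by pretraining and discarding the clusters. Compute $\Sigma=\int ww^\top d\rho$, and let $\tilde\rho$ be the law of $\xi/|\xi|$ for $\xi\sim N(0,\Sigma)$. Let $\tilde f_\lambda$ be the estimator (3) with $\tilde\rho$ in place of $\rho$. Sampling weights from a Gaussian with the learned covariance is an idea of Guth et al. (2024), who used it to model trained networks.

**Theorem 4 (Dimension-free transfer).** Let $n_s\gg d$, and suppose that the support of $\mu$ spans $\mathbb R^k$. If $n_t\to\infty$ at any rate and $\lambda=n_t^{-1/2}$, then $\mathcal E(\tilde f_\lambda)\to0$ in probability for every target link.

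The spanning condition holds for all sufficiently small $\tau$, unless $g^s$ is a function of the projection onto a proper subspace of $\mathbb R^k$.

Regularity is not needed here. Together with Corollary 1, this shows that the same pretrained network can learn a single neuron to any fixed accuracy from a number of samples independent of $d$, although direct fine-tuning is inconsistent at every polynomial sample size.

## 6 Conclusions and Future Works

For a regular source, KL-regularized pretraining passes finitely many features to the target task. Each further factor of $d$ in the target sample size adds one order of their derivatives. The shared subspace is present in the second moment of the weights, but direct fine-tuning cannot make full use of it.

Our results concern global minimizers, Gaussian inputs and hidden weights on the sphere. We have not determined the risk in the windows $n_t\asymp d^\ell$, the exact curve for nonregular sources, or the behaviour of $\alpha$-ERM when $d\lambda/(1-\alpha)\to0$. It would also be useful to know when, during training, the transferability found by Damian et al. (2022) is lost.

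## Appendix A. Technical Preliminaries

We use the following standard results.

- **Curvature criterion** (Bakry et al., 2014). Let $P\propto e^{-W}$ be a probability measure on a complete Riemannian manifold with $\mathrm{Ric}+\nabla^2W\succeq b>0$. Every 1-Lipschitz $f$ satisfies $P(|f-\int f\,dP|>t)\le2e^{-bt^2/2}$. Also $\mathcal W_2^2(Q,P)\le2\,\mathrm{KL}(Q\|P)/b$ for every $Q$. For $\omega$ one can take $b=d-2$.
- **Vector contraction** (Maurer, 2016). For $L$-Lipschitz $h_i:\mathbb R^r\to\mathbb R$ and independent random signs,
$$\mathbb E\sup_\theta\sum_i\epsilon_ih_i(b_i(\theta))\le\sqrt2L\,\mathbb E\sup_\theta\sum_{i,l}\epsilon_{il}b_{il}(\theta).$$
- **Gaussian matrices.** With probability at least $1-2e^{-t^2/2}$, the singular values of an $n\times d$ standard Gaussian matrix are within $\sqrt{n\wedge d}+t$ of $\sqrt{n\vee d}$.
- **Poincaré–Miranda theorem.** A continuous map $\prod_i[-M_i,M_i]\to\mathbb R^n$ has a zero if its $i$-th coordinate is nonnegative on the face $c_i=M_i$ and nonpositive on the face $c_i=-M_i$, for every $i$.

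**Lemma 2.** The map $u\mapsto\psi_u\in L^2$ is continuous on $\overline{\mathbb B}$ and smooth on $\mathbb B$. Moreover:

(i) $F_q$ is holomorphic on the complex unit ball, where $|F_q|\le\|q\|$. It vanishes on an open subset of $\mathbb B$ only if $q=0$. Every polynomial equals $F_q$ for some $q$.

(ii) The functions $\partial^\beta\psi_u$, for $u\in\mathbb B$ and $\beta\in\mathbb N^k$, are linearly independent. Their span contains no $\psi_e$ with $|e|=1$.

(iii) Let $K\subset\mathbb B$ be a closed ball, $\Lambda\subset K$ a nonempty finite set, $Q$ a smooth function and $\epsilon>0$. There is a bounded $q$ with $|F_q-Q|\le\epsilon\,\mathrm{dist}(\cdot,\Lambda)^2$ on $K$.

*Proof.* Continuity and smoothness follow by dominated convergence. If $q=\sum_\beta q_\beta\mathrm{He}_\beta$ is the Hermite expansion, Gaussian integration by parts gives
$$F_q(u)=\sum_\beta q_\beta\,\varphi_{|\beta|}\,u^\beta .$$
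By Cauchy–Schwarz, the sum of absolute values is at most $\|q\|(\sum_j\varphi_j^2|u|^{2j}/j!)^{1/2}\le\|q\|$. Since no $\varphi_j$ vanishes, (i) follows.

We have $\langle q,\partial^\beta\psi_u\rangle=\partial^\beta F_q(u)$. A polynomial can have any finitely many prescribed derivatives at finitely many points, which gives (ii).

Polynomials are dense in $C^2(K)$, bounded functions are dense in $L^2$, and $q\mapsto F_q$ is continuous from $L^2$ to $C^2(K)$. Hence $\{F_q:q\in L^\infty\}$ is dense in $C^2(K)$. The values and gradients of its elements on $\Lambda$ can therefore be prescribed arbitrarily. After a small correction, a $C^2$ approximation of $Q$ matches $Q$ to first order on $\Lambda$. Taylor's formula gives (iii). ∎

**Lemma 3.** Let $\varrho$ be a law on the sphere, $|A|\le1$, and $f(x)=\int A(w)\varphi(w\cdot x)\,d\varrho$. Write $w_\perp$ for the projection of $w$ onto $\ker U$. Then
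$$\|f-\mathbb E[f\mid UX]\|^2\le C\iint|w_\perp\cdot w'_\perp|\,d\varrho\,d\varrho .$$
This includes the case $k=0$.

*Proof.* The left side equals $\iint AA'\,[\Gamma(w\cdot w')-\Gamma(Uw\cdot Uw')]\,d\varrho\,d\varrho$, where $\Gamma(t)=\sum_j\varphi_j^2t^j/j!$. On $[-1,1]$ the function $\Gamma$ is Lipschitz with constant $\mathbb E\varphi'(G)^2$. ∎

**Lemma 4.** Let $\nu_n$ be the empirical measure of $n\ge d$ samples from a task with law $\nu$. Uniformly over unit vectors $w,w',e$, over $j\in\{0,1,2\}$, and over $\zeta\in\{y,\varphi(w'\cdot x)\}$,
$$\int\zeta\,\varphi^{(j)}(w\cdot x)\,(e\cdot x)^j\,d(\nu_n-\nu)=O_P\big((d/n)^{1/4}\big).$$

*Proof.* Clip $e\cdot x$ to $[-M,M]$, where $M\ge1$. The integrand becomes a $CM^2$-Lipschitz function of $(w\cdot x,w'\cdot x,e\cdot x)$, bounded by $CM^2$. By symmetrization and vector contraction, its uniform deviation has expectation at most $CM^2\sqrt{d/n}$.

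Clipping changes the integrand by at most $C[(e\cdot x)^2-(e\cdot x)^2\wedge M^2]$, whose $\nu$-integral is at most $CM^{-2}$. Its $\nu_n$-integral differs from this by $O_P(M^2\sqrt{d/n})$ uniformly in $e$, by the singular value bound for the first term and contraction for the second. Take $M=(n/d)^{1/8}$. ∎

By linearity, empirical and population risks differ by $O_P((1+s)^2(d/n)^{1/4})$, uniformly over networks $\int A\varphi\,d\varrho$ with $\int|A|\,d\varrho\le s$. The same holds for squared distances between such networks.

The next lemma is the leave-one-out argument of Zhang (2003).

**Lemma 5.** For any fixed law $\rho$ and any $A\in L^2(\rho)$, the estimator (3) satisfies
$$\mathbb E\,(Y-\hat f_\lambda(X))^2\le\Big(1+\frac1{n_t\lambda}\Big)^2\Big[\mathbb E\,(Y-f_A(X))^2+\lambda\|A\|^2_{L^2(\rho)}\Big].$$

*Proof.* On $n_t+1$ target samples, minimize the sum of squared residuals plus $n_t\lambda\|\cdot\|^2_{L^2(\rho)}$. The features have norm at most one, so each diagonal entry $H_{ii}$ of the hat matrix is at most $1/(1+n_t\lambda)$. Omitting sample $i$ gives the estimator (3) and divides the $i$-th residual by $1-H_{ii}$. Bound the sum of squared residuals by the objective at $A$, and take expectations using exchangeability. ∎

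## Appendix B. Proofs and details from Section 3

### Proof of Lemma 1

Extend $I$ by $+\infty$ on the boundary of $\mathbb B$. On a sublevel set of $\mathcal L$ the second moment of $a$ is bounded, so $\pi\mapsto f_\pi$ is weakly continuous there. The sublevel sets are therefore weakly compact, and a minimizer exists.

Put
$$W_q(a,u)=\frac{a^2}2+I(u)-aF_q(u)=I(u)-\frac12F_q(u)^2+\frac12\big(a-F_q(u)\big)^2 .$$
For any $\pi$ with $\mathcal L(\pi)<\infty$ and $q=(g^s-f_\pi)/\tau$, expanding the square gives
$$\mathcal L(\pi')-\mathcal L(\pi)=\tau\int W_q\,d(\pi'-\pi)+\frac12\|f_{\pi'}-f_\pi\|^2.\tag{5}$$
Thus $\pi$ is optimal if and only if it is concentrated on the minimizers of $W_q$. It also follows that all minimizers have the same $f_\pi$, and hence the same $p$.

We have $v\le V(0)\le0$. On $\mathcal S$,
$$F_p^2=2(I-v).\tag{6}$$
So $\mathcal S\subset\{I\le\|p\|^2/2\}$, and $F_p\ne0$ on $\mathcal S\setminus\{0\}$. By Lemma 2(i), $f_\tau$ determines all moments of the signed measure $F_p\mu$. This determines $\mu$ away from $0$, and hence everywhere.

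Let tildes refer to a second link. Adding $\int W_p\,d(\tilde\pi_\tau-\pi_\tau)\ge0$ to the symmetric inequality gives $\langle p-\tilde p,f_\tau-\tilde f_\tau\rangle\ge0$. Therefore
$$\tau^2\|p-\tilde p\|^2+\|f_\tau-\tilde f_\tau\|^2\le\|g^s-\tilde g^s\|^2 .$$

Finally, finite combinations of the $\psi_u$ are dense in $L^2$ by Lemma 2(i), and each equals $f_\pi$ for some $\pi$ with finite penalty. Hence $f_\tau\to g^s$ as $\tau\to0$. ∎

### Proof of Proposition 1

*Openness.* Let $g^s$ be regular and let $\tilde g^s$ be close to it in $L^2$. Then $\tilde V$ is close to $V$ uniformly on $\mathbb B$, and in $C^2$ on compact sets. So $\tilde{\mathcal S}$ is contained in a set of $N$ nondegenerate local minimizers $\tilde u_j$, with $\tilde u_j$ close to $u_j$.

Since $\tilde f_\tau$ is close to $f_\tau$ and the $\psi_{u_j}$ are independent, $\tilde\mu(\{\tilde u_j\})F_{\tilde p}(\tilde u_j)$ is close to $\mu(\{u_j\})F_p(u_j)$. At most one $F_p(u_j)$ vanishes, and the masses sum to one. Hence all masses are close to the original ones, and so are positive.

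*Density.* Let $g^s$ be any bounded link. We first discretize $\mu$ by the sampling argument of Barron (1992). The activation is a mixture of functions $\mathrm{sign}(\cdot-s)$. The functions
$$u\mapsto F_p(u)\,\mathrm{sign}\big(u\cdot z+\sqrt{1-|u|^2}\,t-s\big),$$
indexed by $(z,t,s)$, form a Glivenko–Cantelli class, because half-spaces have finite VC dimension. There is therefore a finitely supported law $\mu'$ on $\mathcal S$ such that $f'=\int F_p(u)\psi_u\,d\mu'$ is as close to $f_\tau$ in supremum norm as we wish. If $v=0$, then $0\in\mathcal S$ and $F_p(0)=0$, and we also give $0$ a small positive mass.

Let $\Lambda$ be the support of $\mu'$. Put $P(u)=\prod_{u'\in\Lambda}|u-u'|^2$, omitting the factor $u'=0$ if $v=0$. In both cases $PF_p=0$ on $\Lambda$ and $P\,(I-v)\ge c\,\mathrm{dist}(\cdot,\Lambda)^2$. For small $t>0$,
$$I-\tfrac12(1-tP)^2F_p^2-v=(1-tP)^2(V-v)+\big(1-(1-tP)^2\big)(I-v)\ \ge\ ct\,\mathrm{dist}(\cdot,\Lambda)^2 .$$

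Choose a closed ball $K\subset\mathbb B$ outside which $V\ge v+1$. Apply Lemma 2(iii) to $Q=PF_p$ with a sufficiently small $\epsilon$, obtaining a bounded $q$. Put $p'=p-tq$ and $V'=I-\frac12F_{p'}^2$. On $K$,
$$V'-v\ge(c-C\epsilon)\,t\,\mathrm{dist}(\cdot,\Lambda)^2\ge\tfrac12ct\,\mathrm{dist}(\cdot,\Lambda)^2 .$$
On $\Lambda$ we have $F_{p'}=F_p$ and $V'=v$. Outside $K$ we have $V'>v$ for small $t$. Thus the minimizers of $V'$ are exactly the points of $\Lambda$, and all are nondegenerate.

By (5), the law of $(F_p(u),u)$ under $\mu'$ is optimal for the link
$$f'+\tau p'=g^s+(f'-f_\tau)-\tau tq .$$
This link is regular and arbitrarily close to $g^s$ in supremum norm. ∎

### Proof of Proposition 2

*Gibbs form.* For $r\in\mathbb R^{n_s}$, let $\hat F_r(w)=(\tau n_s)^{-1}\sum_ir_i\varphi(w\cdot x_i)$. The concave function
$$r\mapsto\frac1{n_s}\sum_i\Big(r_iy_i-\frac{r_i^2}2\Big)-\frac\tau d\log\int e^{da\hat F_r(w)}d\gamma$$
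tends to $-\infty$ at infinity. At its maximizer, the law $m^*\propto e^{da\hat F_r(w)}\gamma$ satisfies $r_i=y_i-f_{m^*}(x_i)$. The objective (2) at any $m$ exceeds its value at $m^*$ by
$$\frac12\int(f_m-f_{m^*})^2d\nu^s_{n_s}+\frac\tau d\,\mathrm{KL}(m\|m^*).$$
So $m^s=m^*$ is the unique minimizer. The same argument applies to (1). Integrating out $a$ gives
$$\hat F(w)=\frac1\tau\int(y-f_{m^s}(x))\,\varphi(w\cdot x)\,d\nu^s_{n_s},\qquad a\mid w\sim N(\hat F(w),1/d),\qquad\rho\propto e^{d\hat F^2/2}\,\omega .$$
In particular, $\mathrm{KL}(m^s\|\gamma)=\mathrm{KL}(\rho\|\omega)+\frac d2\int\hat F^2d\rho$. Comparison with $m=\gamma$ gives $\frac\tau d\mathrm{KL}(m^s\|\gamma)\le B^2/2$, so $\int|\hat F|\,d\rho\le B/\sqrt\tau$.

*Parts (a) and (e).* Under $\omega$, the variables $u$ and $\eta$ are independent, $\eta$ is uniform, and $u$ has density $c_de^{-(d-k-2)I(u)}$ with $c_d\asymp d^{k/2}$.

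Define $m_0$ by drawing $u_0\sim\mu$, then $a\sim N(F_p(u_0),1/d)$, and $w$ from $\omega$ conditioned on $|Uw-u_0|\le1/d$. Convexity of KL and Lemma 3 give
$$\mathrm{KL}(m_0\|\gamma)\le d\int\big(\tfrac12F_p^2+I\big)d\mu+C\log d,\qquad\|f_{m_0}-f_\tau\|\le Cd^{-1/4}.$$
Comparing $m^s$ with $m_0$ and using Lemma 4, we obtain
$$\frac12\|f_{m^s}-g^s\|^2+\frac\tau d\,\mathrm{KL}(m^s\|\gamma)\le\min\mathcal L+O_P(\tau^2\delta^2).$$

Let $\hat\pi$ be the law of $(\hat F(w),Uw)$ under $\rho$, so that $f_{\hat\pi}=\mathbb E[f_{m^s}\mid UX]$. The Donsker–Varadhan inequality gives $\mathrm{KL}(\rho\|\omega)\ge(d-k-2)\int I\,d\rho-C\log d$. Hence
$$\frac12\|f_{m^s}-f_{\hat\pi}\|^2+\mathcal L(\hat\pi)\le\min\mathcal L+O_P(\tau^2\delta^2).$$
By (5), $\|f_{m^s}-f_\tau\|=O_P(\tau\delta)$, which proves (a). Compactness of sublevel sets and uniqueness of the minimizer give (e).

*Part (b).* Let $\bar F(w)=\mathbb E[p(UX)\varphi(w\cdot X)]$. On the sphere $\bar F(w)=F_p(Uw)$, and the first two derivatives of $\bar F$ are bounded by $C\|p\|$. With $\nu^s$ the source law,
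$$\tau(\hat F-\bar F)(w)=\int(y-f_{m^s}(x))\,\varphi(w\cdot x)\,d(\nu^s_{n_s}-\nu^s)+\mathbb E\big[(f_\tau-f_{m^s})(X)\,\varphi(w\cdot X)\big].$$
Apply Lemma 4 to the first term and Cauchy–Schwarz to the second. This shows that $\hat F-\bar F$ and its first two derivatives are $O_P(\delta)$ on the sphere. Take $\Psi=\hat F^2/2$ and $D=(\hat F^2-\bar F^2)/2$.

*Parts (c) and (d).* Since $I\le V-v+C$, we have $e^{-d(V-v)+(k+2)I}\le Ce^{-dt/2}$ where $V\ge v+t$. The integral of this function over a ball of radius $1/d$ around a point of $\mathcal S$ is at least $cd^{-k}$. With (4), this proves (c).

By (4), the density of $\eta$ with respect to the uniform law is at most $e^{O_P(d\delta)}$. Under the uniform law, $\mathbb P(|\eta\cdot\eta'|>t)\le2e^{-(d-k-2)t^2/2}$ for each fixed $\eta'$. This proves (d). ∎

## Appendix C. Proofs and details from Section 4

### C.1 $\alpha$-ERM details and proofs

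**Proof of Theorem 1.** Put $\tau=d\lambda/(1-\alpha)$ and $b=\alpha/(d\lambda)$. After division by $d\lambda$, the objective is
$$H(m)+b\,\mathrm R(m,\nu^t_{n_t}),\qquad H(m)=\frac1\tau\mathrm R(m,\nu^s_{n_s})+\frac1d\mathrm{KL}(m\|\gamma).$$
Donsker–Varadhan gives $\int a^2dm\le4H(m)+2/d$. Define
$$s(m)=\int|a|\,dm,\qquad\Phi(s)=\frac1{2n_t}\sum_i(|y_i|-s)_+^2,\qquad\mathcal G(m)=H(m)+b\,\Phi(s(m)).$$
The functional $\mathcal G$ is convex and does not depend on $\sigma$. Since $|f_m|\le s(m)$, it is a lower bound for the objective for every $\sigma$. We show that this bound is asymptotically attained.

*Step 1: increasing the output weights.* Let $h(s)=\inf\{H(m):s(m)\ge s\}$. The choice $N(s,1/d)\otimes\omega$ shows that $h\le C$ on $[0,B+2]$. The map $a\mapsto a+\epsilon\,\mathrm{sign}(a)$ increases $s(m)$ by $\epsilon$, changes $f_m$ by at most $\epsilon$, and increases $\mathrm{KL}/d$ by $\epsilon s(m)+\epsilon^2/2$. Hence
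$$h(s+\epsilon)\le h(s)+C\epsilon\qquad(s\le B,\ \epsilon\le2).$$
Also, taking $s=s(m)\wedge B$ shows that $\inf\mathcal G\ge\inf_{s\in[0,B]}\{h(s)+b\,\Phi(s)\}$.

*Step 2: memorization.* Fix $\epsilon\in(0,1)$. Let $m$ depend only on the source sample and satisfy $H(m)\le C$. We claim that w.h.p., for all numbers $y_i'$ with $|y'_i|\le s(m)-\epsilon$, there is $m'$ with $f_{m'}(x_i)=y'_i$ at every target input and $H(m')\le H(m)+o_P(1)$, uniformly in $y'$.

Choose $K$ with $(s(m)+2)/K\le\epsilon$, and $t_0>0$ with $\pm\varphi(\pm t)\ge1-1/K$ for $t\ge t_0$. Put
$$M_i=2t_0+K\int|a|\,|w\cdot x_i|\,dm .$$
Then $\mathbb E\sum_iM_i^2\le C_\epsilon n_t$. For $c\in\prod_i[-M_i,M_i]$, let $\xi$ be the minimum-norm vector with $\xi\cdot x_i=c_i$ for all $i$. By the singular value bound, w.h.p.
$$|\xi|\le r:=2\Big(\sum_iM_i^2/d\Big)^{1/2}=o_P(1).$$
We may assume $r\le1/2$. Let $m_c$ be the image of $m$ under
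$$(a,w)\mapsto\Big(a,\ \frac{w+\mathrm{sign}(a)\,\xi}{|w+\mathrm{sign}(a)\,\xi|}\Big).$$

Suppose $c_i=M_i$. After this map, every neuron that had $|w\cdot x_i|\le M_i-2t_0$ has output at least $(1-1/K)|a|$ at $x_i$. By Markov's inequality, the other neurons contribute at most $1/K$ to $s(m)$. Thus $f_{m_c}(x_i)\ge s(m)-\epsilon$. Likewise $f_{m_c}(x_i)\le-s(m)+\epsilon$ when $c_i=-M_i$. The Poincaré–Miranda theorem gives $c$ with $f_{m_c}(x_i)=y_i'$ for all $i$.

The map $w\mapsto(w+\xi)/|w+\xi|$ is a diffeomorphism of the sphere with Jacobian $(1+w\cdot\xi)/|w+\xi|^d$. So $\mathrm{KL}/d$ increases by at most $Cr$. Each $w$ moves by at most $2r$, and the source sample covariance has bounded norm w.h.p. So the source empirical risk also increases by at most $Cr$. This proves the claim.

*Step 3: all solutions nearly minimize $\mathcal G$.* For each $s'$ in the finite grid $\epsilon\mathbb N\cap[0,B+2\epsilon]$, choose $m_{s'}$ from the source sample with $s(m_{s'})\ge s'$ and $H(m_{s'})\le h(s')+\epsilon$.

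Given $s\in[0,B]$ and $\sigma$, take a grid point $s'\in[s+\epsilon,s+2\epsilon]$. Apply Step 2 to $m_{s'}$, with $y_i'$ equal to $\sigma_iy_i$ clipped to $[-s,s]$. The resulting objective is at most $h(s)+b\,\Phi(s)+C\epsilon+o_P(1)$. Since $\epsilon$ is arbitrary, the minimizers $m^\sigma$ satisfy
$$\max_\sigma\mathcal G(m^\sigma)\le\inf\mathcal G+o_P(1).\tag{7}$$
Moreover $\inf\mathcal G\le h(B)\le C$, so $\int a^2dm^\sigma\le C$ for all $\sigma$ w.h.p.

*Step 4: conclusion.* By passing to subsequences, we may assume that $\tau$ is bounded or tends to infinity.

If $\tau$ is bounded, evaluate $\mathcal G$ at $(m^\sigma+m^{\sigma'})/2$. Convexity and (7) give
$$\frac1{8\tau}\int(f^\sigma-f^{\sigma'})^2d\nu^s_{n_s}=o_P(1)$$
uniformly in $\sigma,\sigma'$. By Lemma 4, $\|f^\sigma-f^{\sigma'}\|=o_P(1)$ uniformly.

If $\tau\to\infty$, let $m^\circ$ be the product of the $a$-marginal of $m^\sigma$ with $\omega$. Then $s(m^\circ)=s(m^\sigma)$, so (7) and the chain rule for KL give
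$$\frac1d\int\mathrm{KL}\big(m^\sigma(\cdot\mid a)\,\|\,\omega\big)\,dm^\sigma\le\frac C\tau+o_P(1).$$
The transport inequality and Cauchy–Schwarz now yield
$$\|f^\sigma-f_{m^\circ}\|\le C\int|a|\,\mathcal W_2\big(m^\sigma(\cdot\mid a),\omega\big)\,dm^\sigma=o_P(1).$$
Lemma 3 with $k=0$ gives $\mathrm{Var}(f_{m^\circ})=o_P(1)$. Hence $\max_\sigma\mathrm{Var}(f^\sigma)=o_P(1)$.

Finally, let $f^\pm$ correspond to $\sigma=\pm(1,\dots,1)$. The triangle inequality gives
$$\|f^+-g^t\|+\|f^-+g^t\|\ge2\,\mathrm{Var}(g^t)^{1/2}-o_P(1),$$
which proves the last assertion. ∎

### C.2 Fine-tuning details and proofs

In Lemmas 6 and 7, $\rho\propto e^{d\Psi}\omega$ is any law for which the gradient and Hessian of $\Psi$ are bounded by a constant on the sphere.

Let $E$ be a matrix with $j\le k$ orthonormal rows. Write $w=E^\top t+\sqrt{1-|t|^2}\,\eta$ with $\eta$ a unit vector in $\ker E$. Let $T_h$ be the map $(t,\eta)\mapsto(t+h,\eta)$.

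**Lemma 6 (Shifts).** Fix $r_0<1$ and $K>0$. Let $|\chi|\le1$ vanish where $|t|>r_0$, and let $|h|\le K/\sqrt d$. For large $d$, the image of the signed measure $\chi\rho$ under $T_h$ equals $A\rho$ with $\|A\|_{L^2(\rho)}\le C$. The constant does not depend on $E$ or $\chi$.

*Proof.* Let $\varrho(t,\eta)\propto e^{d\Psi(w)}(1-|t|^2)^{(d-j-2)/2}$ be the density of $\rho$. On $|t|\le(1+r_0)/2$, the Hessian of $\log\varrho$ in $t$ has norm at most $Cd$. Thus for $|t|\le r_0$,
$$\varrho(t,\eta)^2\le e^{CK^2}\varrho(t+h,\eta)\,\varrho(t-h,\eta).$$
Consequently
$$\|A\|^2_{L^2(\rho)}=\int\frac{\chi^2\varrho(t,\eta)^2}{\varrho(t+h,\eta)}\,dt\,d\eta\le e^{CK^2}.\qquad∎$$

**Lemma 7 (Memorization has linear cost).** Let $n\le d^\kappa$, and let $x_1,\dots,x_n$ be i.i.d. $N(0,I_d)$ and independent of $\rho$. W.h.p., every $y\in[-B,B]^n$ is interpolated by some $f_A$ with $\|A\|^2_{L^2(\rho)}=O_P(n)$, uniformly in $y$.

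*Proof.* For each typical $x$ we construct a bounded-norm output layer whose function is not small at $x$ but is very small in $L^2$. We then use these functions to bound the kernel matrix from below.

*Step 1: finite differences.* Fix an integer $L\ge2\kappa+3$. For $i=1,2$ put
$$\Delta_i(t)=\sum_{l=0}^L(-1)^l\binom Ll\varphi(t+s_{il}),\qquad s_{1l}=l,\qquad s_{2l}=(l-\tfrac12)K .$$
By the mean value theorem and Assumption 2, $|\Delta_1(t)|\ge ce^{-C|t|}$ outside a compact interval. On that interval, $\Delta_2\to-2$ uniformly as $K\to\infty$. Fixing a large $K$, we obtain
$$|\Delta_1(t)|+|\Delta_2(t)|\ge ce^{-C|t|}\qquad\text{for all }t.$$

*Step 2: the output layers.* The function $M(x)=2\int|w\cdot x|\,d\rho$ is 2-Lipschitz and has mean at most 2. It is therefore sub-Gaussian with absolute constants. Call $x$ *good* if $|x|\ge\sqrt d/2$ and $M(x)\le(\log d)^{2/3}$. By a union bound, all $x_i$ are good w.h.p.

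For good $x$, use the shifts with $E=x^\top/|x|$. Then $T_{s/|x|}$ increases $w\cdot x$ by $s$. Put $\chi_i(w)=\mathrm{sign}(\Delta_i(w\cdot x))\,\mathbf 1\{|w\cdot x|\le M(x)\}$, and define $A_x$ by
$$A_x\,\rho=\sum_{i=1}^2\sum_{l=0}^L(-1)^l\binom Ll\,(T_{s_{il}/|x|})_\#(\chi_i\rho).$$
Then
$$\|A_x\|_{L^2(\rho)}\le C,\qquad f_{A_x}(x)\ge ce^{-CM(x)},\qquad\|f_{A_x}\|\le Cd^{-L/2}.\tag{8}$$
The first bound is Lemma 6. The second follows from Step 1 and $\rho(|w\cdot x|\le M(x))\ge1/2$. For the third, $f_{A_x}(X)$ is an integral of $L$-th differences, with step $O(d^{-1/2})$, of the functions
$$t\mapsto\varphi\big(t\,EX+\sqrt{1-t^2}\,\eta\cdot X\big).$$
Their $L$-th derivatives are bounded in $L^2$ for $|t|\le3/4$, so Minkowski's inequality applies.

*Step 3: the kernel matrix.* As in Ghorbani et al. (2021), we isolate a nearly diagonal part of the kernel. In this step, norms and inner products of functions of $w$ are those of $L^2(\rho)$.

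Let $\phi_x(w)=\varphi(w\cdot x)$ and $\mathcal C=\mathbb E[\phi_X\otimes\phi_X]$. Then $\mathrm{tr}\,\mathcal C\le1$ and $\langle A,\mathcal CA\rangle=\mathbb Ef_A(X)^2$. Let $Q$ be the spectral projection of $\mathcal C$ onto $[0,d^{1-L}]$. By (8), $\|(1-Q)A_x\|^2\le C/d$. For good $x$ we have $e^{-CM(x)}\ge d^{-o(1)}$, so
$$C\|Q\phi_x\|\ge\langle A_x,Q\phi_x\rangle\ge f_{A_x}(x)-Cd^{-1/2}\ge ce^{-CM(x)}.$$
For independent $X$ and $X'$,
$$\mathbb E\langle Q\phi_X,Q\phi_{X'}\rangle^2=\mathrm{tr}\big((Q\mathcal C)^2\big)\le d^{1-L}.$$
The off-diagonal part of the Gram matrix of the $Q\phi_{x_i}$ thus has expected squared Frobenius norm at most $n^2d^{1-L}\le d^{-2}$. Its operator norm is at most $d^{-1/2}$ w.h.p., which is negligible compared with every diagonal entry.

The Gram matrix $\mathbf K$ of the $\phi_{x_i}$ dominates that of the $Q\phi_{x_i}$. Hence $\mathbf K\succeq c\,\mathrm{diag}(e^{-CM(x_i)})$ w.h.p. The minimum-norm interpolant has squared norm
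$$y^\top\mathbf K^{-1}y\le CB^2\sum_ie^{CM(x_i)}=O_P(n).\qquad∎$$

Comparing $\hat A_\lambda$ with this interpolant in (3) gives $\sup_\lambda\|\hat A_\lambda\|^2_{L^2(\rho)}=O_P(n_t)$. For a function $q$ on $\mathbb R^k$ we have $\langle f_A,q\rangle=\int A(w)F_q(Uw)\,d\rho$, so
$$\sup_\lambda\,\langle\hat f_\lambda,q\rangle^2\le O_P(n_t)\int F_q(Uw)^2d\rho.\tag{9}$$
Now let $q$ be the component of $g^t$ orthogonal to a finite-dimensional space $\mathcal J$ of functions on $\mathbb R^k$. Since $\|\hat f_\lambda-g^t\|\,\|q\|\ge\|q\|^2-\langle\hat f_\lambda,q\rangle$, inequality (9) shows that
$$\int F_q(Uw)^2d\rho\le o_P(1/n_t)\,\|q\|^2\quad\Longrightarrow\quad\inf_\lambda\mathcal E(\hat f_\lambda)\ge\mathrm{dist}^2(g^t,\mathcal J)-o_P(1).\tag{10}$$

We next locate the clusters. Their centres must depend on the source sample, because $\delta$ may be much larger than $d^{-1/2}$.

**Lemma 8 (Clusters).** Let $g^s$ be regular and $n_s\gg d$. For a sufficiently small fixed $r>0$, let $\rho_j$ be $\rho$ conditioned on $|u-u_j|\le r$. These $N$ events have $\rho$-probabilities tending to $\mu(\{u_j\})$, and w.h.p. the complement of their union has $\rho$-probability at most $e^{-cd}$. There are points $\bar u_j=u_j+o_P(1)$ such that, for each fixed $i$, w.h.p.
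$$\int|u-\bar u_j|^{2i}d\rho_j\le Cd^{-i}.$$

*Proof.* The statements about masses follow from Proposition 2(c) and (e).

Let $H_j=\nabla^2V(u_j)$. By (4), near $u_j$ the density is proportional to
$$\exp\big\{-d\,\big[\tfrac12(u-u_j)^\top H_j(u-u_j)+R(u,\eta)\big]\big\}.$$
Here $R$ is the sum of a cubic Taylor remainder in $u$ and a term that is $o_P(1)$ in $C^2$ for the product metric on $\mathbb R^k\times\mathbb S^{d-k-1}$.

Let $\zeta(u)$ be a smooth cutoff at scale $r$, equal to one for $|u-u_j|\le r$ and to zero for $|u-u_j|\ge2r$. Replacing $R$ by $\zeta R$ defines a law $P_j$ on the whole product manifold. Conditioned on $|u-u_j|\le r$, this law is $\rho_j$.

The Hessian of $\zeta R$ has norm at most $Cr+o_P(1)$, and the sphere factor has Ricci curvature $d-k-2$. For small $r$, the curvature criterion therefore holds w.h.p. with constant $cd$. If $\bar u_j$ is the mean of $u$ under $P_j$, it follows that $\int|u-\bar u_j|^{2i}dP_j\le Cd^{-i}$.

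The bracket defining $P_j$ lies between $c|u-u_j|^2-o_P(1)$ and $C|u-u_j|^2+o_P(1)$. Hence $\bar u_j\to u_j$ and $P_j(|u-u_j|\le r)\to1$ in probability. Conditioning thus increases the moments by a factor of at most two w.h.p. ∎

**Proof of Theorem 2.**

*Lower bound.* Let $\bar{\mathcal J}=\mathcal J_\ell(\{\bar u_1,\dots,\bar u_N\})$, and let $q$ be the component of $g^t$ orthogonal to it. All derivatives of $F_q$ of order at most $\ell$ vanish at each $\bar u_j$. Taylor's formula and Lemma 8 give, w.h.p.,
$$\int F_q(Uw)^2d\rho\le\big(Cd^{-\ell-1}+e^{-cd}\big)\|q\|^2 .$$
Since $n_t\ll d^{\ell+1}$, implication (10) applies. By Lemma 2(ii), the projection onto $\bar{\mathcal J}$ converges to $\Pi_\ell$. Thus $q\to g^t-\Pi_\ell g^t$ in probability, and
$$\inf_\lambda\mathcal E(\hat f_\lambda)\ge\|g^t-\Pi_\ell g^t\|^2-o_P(1).\tag{11}$$

*Upper bound.* Fix $j$ and $|\beta|\le\ell$. Using the shifts with $E=U$, define $A$ by
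$$A\,\rho=d^{|\beta|/2}\sum_{\beta'\le\beta}(-1)^{|\beta-\beta'|}\binom\beta{\beta'}\,(T_{\beta'/\sqrt d})_\#\rho_j .$$
Lemmas 6 and 8 give $\|A\|^2_{L^2(\rho)}\le Cd^\ell$ w.h.p.

Put $\Xi_u(z,t)=\partial_u^\beta\varphi(u\cdot z+\sqrt{1-|u|^2}\,t)$. This is continuous in $u$ as an element of Gaussian $L^2(\mathbb R^{k+1})$. A divided difference at $u$ is an average of $\Xi_{u'}$ over points with $|u'-u|\le Cd^{-1/2}$. Since $u\to u_j$ under $\rho_j$, we have in $L^2$
$$f_A(X)=\int\Xi_{u_j}(UX,\eta\cdot X)\,d\rho_j+o_P(1).$$
Given $UX$, the integral has conditional mean $\partial^\beta\psi_{u_j}(UX)$. Expand $\Xi_{u_j}$ in Hermite polynomials of $t$. The squared $L^2$ distance from the integral to its conditional mean is then seen to be at most
$$\|\Xi_{u_j}\|^2\iint|\eta\cdot\eta'|\,d\rho_j\,d\rho_j,$$
which is $o_P(1)$ by Proposition 2(d). So $f_A\to\partial^\beta\psi_{u_j}$.

A fixed linear combination of these output layers gives $A^\circ$, depending only on the source sample, with $\|A^\circ\|^2_{L^2(\rho)}\le Cd^\ell$ w.h.p. and $\|f_{A^\circ}-\Pi_\ell g^t\|=o_P(1)$. If $d^\ell\ll1/\lambda\ll n_t$, Lemma 5 yields
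$$\mathbb E\big[\mathcal E(\hat f_\lambda)\mid\nu^s_{n_s}\big]\le\|g^t-\Pi_\ell g^t\|^2+o_P(1).$$
Together with (11) and $\mathcal E\ge0$, this proves convergence of the risk in probability, both for this $\lambda$ and for the infimum.

Finally, (9) and the convergence of $q$ give $\langle\hat f_\lambda,g^t-\Pi_\ell g^t\rangle=o_P(1)$. Hence
$$\|\hat f_\lambda-\Pi_\ell g^t\|^2=\mathcal E(\hat f_\lambda)-\|g^t-\Pi_\ell g^t\|^2+o_P(1)=o_P(1).\qquad∎$$

**Proof of Corollary 1.** The upper bound above uses only $n_t\gg d^\ell$, and (11) uses only $n_t\ll d^{\ell+1}$. Taking $\ell=0$ gives (i). For (ii), take $\ell\ge\kappa$ and note that $g^t=\psi_e\notin\mathcal J_\ell$ by Lemma 2(ii). ∎

**Proof of Theorem 3.**

*Step 1: in case (ii), $\|p\|$ is bounded uniformly in $\tau$.* Write $g^s=\sum_jc_j\psi_{z_j}$ with distinct $z_j\in(-1,1)$ and $c_j\ne0$. Choose $v_0<0$ with
$$\sum_j\frac{|c_j|}{\sqrt{2(I(z_j)-v_0)}}=1$$
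if possible. Otherwise put $v_0=0$; then the sum is at most one and no $z_j$ is zero.

Let $a_j=\mathrm{sign}(c_j)\sqrt{2(I(z_j)-v_0)}$. Let $\pi_0$ have mass $c_j/a_j$ at $(a_j,z_j)$ and any remaining mass at $(0,0)$. Then $f_{\pi_0}=g^s$.

Take smooth bumps $0\le\chi_j\le1$ with disjoint supports in $(-1,1)$, such that $\chi_j(z_j)=1$ and $1-\chi_j(u)\ge c|u-z_j|^2$. If $v_0=0$, let their supports avoid $0$. The function $F=\sqrt{2(I-v_0)}\sum_j\mathrm{sign}(c_j)\chi_j$ satisfies
$$I-\tfrac12F^2-v_0\ge c\,\mathrm{dist}(\cdot,\Lambda_0)^2,$$
where $\Lambda_0$ consists of the $z_j$, together with $0$ if $v_0=0$. Approximate $F$ in $C^2[-1,1]$ by a polynomial $F_{p_0}$ that matches it to first order on $\Lambda_0$. For a close enough approximation, $W_{p_0}\ge v_0$, with equality on the support of $\pi_0$.

The inequality $\mathcal L(\pi_\tau)\le\mathcal L(\pi_0)$ now gives
$$\tfrac12\|f_\tau-g^s\|^2\le\tau\int W_{p_0}\,d(\pi_0-\pi_\tau)+\tau\langle p_0,g^s-f_\tau\rangle\le\tau\|p_0\|\,\|g^s-f_\tau\| .$$
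So $\|p\|\le2\|p_0\|$.

In both cases, Proposition 2 therefore applies with $\delta=O(d^{-\varepsilon/16})$. Part (a) and $\|f_\tau-g^s\|=\tau\|p\|$ give the last assertion of (ii).

*Step 2: sublevel sets of $V$.* Suppose $\|p\|\le C_0$, and choose $r\in(0,1)$ with $I(r)=C_0^2/2+1$. Then $V-v\ge1$ for real $u$ with $r\le|u|<1$. We claim that there are $N$ and $c$, depending only on $C_0$, and a set $\Lambda\subset[-r,r]$ of at most $N$ points, such that
$$V-v\ge c\,\mathrm{dist}(\cdot,\Lambda)^N\quad\text{on }[-r,r].\tag{12}$$

By Lemma 2(i), the functions $V-v$ are holomorphic and locally uniformly bounded on the unit disc. Any sequence of them has a locally uniformly convergent subsequence, whose limit is nonzero because $(V-v)(r)\ge1$. Choose a circle of radius in $(r,1)$ on which the limit has no zero.

By Hurwitz's theorem, all late members of the subsequence have the same number of zeros $\zeta_i$ inside this circle. By the minimum modulus principle, they satisfy $|V(u)-v|\ge c\prod_i|u-\zeta_i|$ there. Taking for $\Lambda$ the nearest points of $[-r,r]$ to the $\zeta_i$ gives (12) along the subsequence. The claim follows by contradiction.

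For a fixed $V$, analyticity shows that $\mathcal S$ is finite and that (12) holds with $\Lambda=\mathcal S$ and suitable constants.

*Step 3: conclusion.* Apply Proposition 2(c) with $t=d^{-\varepsilon/32}$. W.h.p., outside a set of $\rho$-mass at most $e^{-\sqrt d}$, we have $|u|\le r$ and $\mathrm{dist}(u,\Lambda)\le Cd^{-\varepsilon/(32N)}$. For $q\perp\mathcal J_\ell(\Lambda)$, Taylor's formula gives
$$\int F_q(Uw)^2d\rho\le\big(Cd^{-\varepsilon(\ell+1)/(16N)}+e^{-\sqrt d}\big)\|q\|^2 .$$
Choose $\ell\ge16N\kappa/\varepsilon$ and apply (10). ∎

## Appendix D. Proofs and details from Section 5

**Proof of Theorem 4.** Let $\Sigma_0=\int uu^\top d\mu\succ0$ and $s=1-\mathrm{tr}\,\Sigma_0>0$. Let $\Sigma_\perp=\int w_\perp w_\perp^\top d\rho$. By Proposition 2(d) and (e), in probability,
$$U\Sigma U^\top\to\Sigma_0,\qquad\mathrm{tr}\,\Sigma_\perp\to s,\qquad\mathrm{tr}(\Sigma_\perp^2)=\iint(w_\perp\cdot w'_\perp)^2d\rho\,d\rho\to0 .$$
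For independent $\xi,\xi'\sim N(0,\Sigma)$, Chebyshev's inequality gives $|\xi_\perp|^2\to s$ and $\xi_\perp\cdot\xi'_\perp\to0$. Hence $\iint|w_\perp\cdot w'_\perp|\,d\tilde\rho\,d\tilde\rho\to0$. Also, the law of $Uw$ under $\tilde\rho$ converges to the law $\tilde\mu$ of $\zeta/\sqrt{|\zeta|^2+s}$, where $\zeta\sim N(0,\Sigma_0)$. This law has full support in $\mathbb B$.

For continuous $A$ on $\overline{\mathbb B}$, Lemma 3 therefore gives
$$\int A(Uw)\,\varphi(w\cdot X)\,d\tilde\rho\ \longrightarrow\ \int A(u)\,\psi_u\,d\tilde\mu\quad\text{in }L^2,\text{ in probability.}$$
These limits are dense in Gaussian $L^2(\mathbb R^k)$. Indeed, if $q$ is orthogonal to all of them, then $F_q=0$ on $\mathbb B$, so $q=0$ by Lemma 2(i).

Given $\epsilon>0$, choose $A$ whose limit is within $\epsilon$ of $g^t$. The output layer $A(Uw)$ has norm bounded independently of $d$. Since $\lambda\to0$ and $n_t\lambda\to\infty$, Lemma 5 gives
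$$\mathbb E\big[\mathcal E(\tilde f_\lambda)\mid\nu^s_{n_s}\big]\le\epsilon^2+o_P(1).$$
This proves the first assertion.

For the second, suppose that along a sequence $\tau\to0$ the support of $\mu$ lies in a hyperplane $E_\tau$ through the origin. Then $f_\tau$ is a function of the projection $P_{E_\tau}z$. With $Z\sim N(0,I_k)$, Lemma 1 gives
$$\big\|g^s-\mathbb E[g^s\mid P_{E_\tau}Z]\big\|\le\|g^s-f_\tau\|\to0 .$$
Along a subsequence, $E_\tau$ converges to a hyperplane $E$. Rotations act continuously on $L^2$, so $g^s=\mathbb E[g^s\mid P_EZ]$. Thus $g^s$ is a function of the projection onto a proper subspace. ∎
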